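# A Second-Order Sign Condition for Determining the Regularity Radius of Interval Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing the regularity radius $r^*$ of an $n\times n$ interval matrix is NP-hard. Kolev's method finds it in polynomial time when enclosures of a right and a left eigenvector have constant signs. Signs that remain undetermined have to be enumerated. We show that any number of undetermined signs can be handled in polynomial time under a condition of second order. Let the data be rational, and let a submatrix of order $n-1$ be strongly regular at an upper bound on $r^*$. Take the Bauer–Skeel enclosures of the eigenvectors and of the inverse of this submatrix. The condition concerns only the block of the inverse indexed by the undetermined components: after sign changes of rows and columns, it must be nonnegative, with a positive entry in every row. Then $r^*$ is determined exactly in polynomial time. If $k$ columns must be removed from the block to meet the condition, the time grows by the factor $2^k$. The problem is NP-hard if the block is only required to have constant signs.

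**Keywords:** interval matrices, regularity radius, sign conditions, polynomial complexity

**AMS subject classifications:** 65G40, 15B48, 68Q25

## 1 Introduction

Let $A^c$ and $R\ge0$ be real $n\times n$ matrices, and put

$$\mathbf A(r)=\{A:\ |A-A^c|\le rR\},\qquad r\ge0. \tag{1.1}$$

Inequalities and absolute values are taken entrywise. An interval matrix is regular if it has no singular member. The regularity radius is

$$r^*=\inf\{r\ge 0:\ \mathbf A(r)\text{ contains a singular matrix}\}. \tag{1.2}$$

Poljak and Rohn [12] proved that computing $r^*$ is NP-hard. A spectral radius estimates it within the factor $(3+2\sqrt2)n$, as shown by Rump [15], and Zhang [16] recently reduced this factor to $n$.

Exact results need additional structure. Hartman and Hladík [3] give formulae for inverse nonnegative and totally positive centers, and a polynomial algorithm of arbitrary precision for tridiagonal matrices. They also extend the orthant search of Jansson and Rohn [4] to the radius. The cost of this search grows with the number of orthants visited.

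The closest earlier work is that of Kolev [5]. He deletes one row and one column, leaving an interval matrix $\mathbf C$, and encloses a right and a left eigenvector by solving interval systems with $\mathbf C$ and $\mathbf C^T$. If two associated eigenvalues are simple and no component of either enclosure contains zero, the signs identify an optimal perturbation [5, Theorem 3.2]. Partial sign information fixes some entries, and the test is then repeated. Signs that remain undetermined are enumerated, at exponential cost.

Eigenvector signs are first-order information, since they give the derivatives of a Schur complement. The second derivatives involve $C^{-1}$. Let $J$ and $I$ index the undetermined components of the right and left eigenvectors. Our main result, Theorem 3.2, determines $r^*$ exactly in polynomial time for rational data, whatever the sizes of $I$ and $J$, if the following hold at an upper bound on $r^*$:

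- $\mathbf C$ is strongly regular, and $J$ is obtained from the Bauer–Skeel enclosure;
- after sign changes of rows and columns, the $J\times I$ block of the corresponding enclosure of $C^{-1}$ is nonnegative and has a positive entry in every row.

The other entries of $C^{-1}$ may have arbitrary and varying signs, $R$ may be dense, and no eigenvalue has to be simple. The theorem allows $k$ exceptional indices in $I$, at the cost of a factor $2^k$. It also covers the constant sign case of [5, Theorem 3.2].

Several known ideas enter the proof. When $\mathbf C$ is a point matrix, the problem at a fixed $r$ is a minimum cut problem [11]. Decomposition along a monotone sequence underlies the Lovász extension [6], and we combine it with the ellipsoid method as in submodular minimization [2]. A related use of submodularity for symmetric M-matrices appears in [1]. Transformation to a monotone system is familiar from hidden Z-matrices in complementarity theory [10]. Sign stability of the whole inverse was used by Rohn [13] for interval linear systems. Here only one block of the inverse is controlled, so the monotone system that we construct has points corresponding to no matrix in (1.1). The central step is to prove that these points do not change the optimum.

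Section 2 reduces the problem to minimizing a Schur complement. Section 3 solves this problem and proves the main results. The algorithm is summarized in Section 4. Section 5 gives examples, including the hardness result, and Section 6 contains concluding remarks.

## 2 Equivalent transformation

We write $E$ for an identity matrix, $e_n$ for the last unit vector, $\mathbf 1$ for a vector of ones, $T_z$ for $\operatorname{diag}(z)$, and $\operatorname{spr}$ for the spectral radius. Also, $t^\pm=\max(\pm t,0)$ and $\operatorname{sgn}0=1$. A vertex of an interval matrix is a member with every entry at an endpoint. All input data are rational, and time is measured in bit operations.

Let $m=n-1$. After permutations, the deleted row and column are the last ones. For nonsingular $C$, write

$$A=\begin{pmatrix}C&-c\\-d^T&a_{nn}\end{pmatrix},\qquad u=C^{-1}c,\qquad v=C^{-T}d,\qquad \sigma=a_{nn}-d^TC^{-1}c. \tag{2.1}$$

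These are functions of $A$, and a superscript $c$ denotes their values at $A^c$. The column vectors $x=(u,1)$ and $y=(v,1)$ satisfy

$$Ax=\sigma e_n,\qquad y^TA=\sigma e_n^T,\qquad \det A=\sigma\det C. \tag{2.2}$$

Consequently,

$$\sigma(A')-\sigma(A)=y(A)^T(A'-A)\,x(A'). \tag{2.3}$$

If $A^c$ is singular, then $r^*=0$. Otherwise, changing the sign of the last row if necessary, we assume $\sigma^c>0$.

The number $r^*$ may be irrational. As in [5], to *determine* it means to find a vertex $B^*$ of $[-R,R]$ such that $1/r^*$ is the largest modulus of a real eigenvalue of

$$B^*x=-\mu A^cx. \tag{2.4}$$

**Lemma 2.1** *Let $\bar r>0$, and let the leading $m\times m$ block of $\mathbf A(\bar r)$ be regular. Suppose that a routine returns, for rational $r\in(0,\bar r]$, a minimizer of $\sigma$ over $\mathbf A(r)$ of polynomial bit length. Then polynomially many calls and polynomial additional work suffice either to establish $r^*>\bar r$ or to determine $r^*$.*

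*Proof:* By (2.2) and connectedness, $r\ge r^*$ if and only if the minimum of $\sigma$ over $\mathbf A(r)$ is nonpositive. One call therefore decides whether $r^*\le\bar r$. Assume that this holds.

For a vertex $B$ of $[-R,R]$, let $P_B(r)=\det(A^c+rB)/\det A^c$. The determinant is affine in each entry, so $\min_BP_B(r)$ is the minimum of $\det A/\det A^c$ over $\mathbf A(r)$. It is continuous, positive for $r<r^*$, and nonpositive at $r^*$. Hence $r^*$ is a root of some $P_B$.

Distinct real roots of a nonzero integer polynomial differ by at least $2^{-s}$, where $s$ is polynomial in the degree and the coefficient length [14]. Applying this to the products $P_BP_{B'}$ gives a number $\delta>0$ of polynomial length that separates all distinct real roots of the $P_B$.

Bisection gives $r_1$ with $r^*\le r_1<r^*+\delta$, and $A\in\mathbf A(r_1)$ with $\det A/\det A^c\le0$. Move the entries of $A$ to endpoints, one at a time, without increasing this quotient. The result is $A^c+r_1B^*$ with $P_{B^*}(r_1)\le0$. Thus $P_{B^*}$ has a root in $[r^*,r_1]$, which must be $r^*$. By (1.2), it has no real root of smaller modulus. $\square$

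## 3 Determination of the smallest Schur complement

### 3.1 Outline of the method

Fix $r$, and write $R$ for $rR$ and $\mathbf A$ for $\mathbf A(r)$. Let $(R_C,\beta)$ be the first $m$ rows of $R$, with $\beta$ the last column. Put $\mathbf C=[C^c-R_C,C^c+R_C]$ and $G=(C^c)^{-1}$.

The matrix $\mathbf C$ is strongly regular if $\operatorname{spr}(|G|R_C)<1$. In that case define

$$M=(E-|G|R_C)^{-1},\qquad X=M|G|,\qquad \bar u=M(|u^c|+|G|\beta).$$

Neumann series give the classical Bauer–Skeel enclosures

$$|u(A)-u^c|\le\bar u-|u^c|,\qquad |C^{-1}-G|\le X-|G|,\qquad A\in\mathbf A. \tag{3.1}$$

We consider two alternative hypotheses. The first is a one-sided form of the constant sign condition of [5], and it leads directly to a linear program.

**Assumption 3.1.** The matrix $\mathbf C$ is regular, and a vector $z\in\{\pm1\}^m$ is given such that $T_zu(A)\ge0$ for all $A\in\mathbf A$, or $T_zv(A)\ge0$ for all $A\in\mathbf A$.

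The second is the subject of this paper.

**Assumption 3.2.** The matrix $\mathbf C$ is strongly regular. Sets $J,I,I'\subseteq\{1,\dots,m\}$ with $I\cap I'=\emptyset$, and signs $z^x_j$ $(j\in J)$ and $z^y_i$ $(i\in I)$, are given such that:

(a) $2|u^c_j|>\bar u_j$ for $j\notin J$;

(b) $v_i(A)\ne0$ for all $A\in\mathbf A$ and $i\notin I\cup I'$;

(c) the matrix $F=(2z^x_jG_{ji}z^y_i-X_{ji})_{j\in J,\,i\in I}$ is nonnegative and has a positive entry in every row.

Condition (a) says that the enclosure of $u_j$ in (3.1) excludes zero. Condition (b) can be verified with any enclosure of $v$. The entries of $F$ are the lower endpoints of the enclosures of $z^x_j(C^{-1})_{ji}z^y_i$. Nothing is required of the exceptional indices in $I'$. Both assumptions remain valid when $r$ decreases.

If $J=\emptyset$, Assumption 3.1 holds. Until the end of Theorem 3.1 we therefore work under Assumption 3.2 with $J\neq\emptyset$, and put $K=\{1,\dots,m\}\setminus J$. Sign changes of the first $m$ rows and columns of $\mathbf A$ preserve $\sigma$, so we arrange that

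$$z^x=\mathbf 1,\qquad z^y=\mathbf 1,\qquad u^c_K>0. \tag{3.2}$$

The signs of the rows outside $I$ will be chosen later.

The method has three stages.

Stage 1. Embed the problem in a monotone piecewise linear system with an additional defect vector $f$.

Stage 2. Construct a separation algorithm for the convex hull $\Omega$ of the solutions of this system.

Stage 3. Optimize a linear function over $\Omega\cap\{f=0\}$.

### 3.2 Forming the monotone system

Let $G_J,G_K,X_J$ denote row blocks of $G$ and $X$, and let $R_J,R_K$ denote column blocks of $R_C$. Put

$$Z=X_JR_J,\qquad Y=E-Z,\qquad \mathcal H=\{\eta\in[-1,1]^m:\ \eta_i=1\text{ for }i\notin I\}.$$

For $\eta\in\mathcal H$, define

$$\hat G=G_J(E-T_\eta R_KG_K)^{-1},\qquad N=\hat GT_\eta R_J,\qquad P=Z+YN,\qquad Q=Z-YN. \tag{3.3}$$

The inverse exists because $R_K|G_K|\le R_C|G|$. Let $L$ consist of the columns of $Y\hat G$ indexed by $I$. We write $P_j,Q_j,L_i$ for columns, and introduce the compact set

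$$\mathcal D=\{P(\eta)T_a+Q(\eta)T_{a'}:\ \eta\in\mathcal H,\ a,a'\ge0,\ a+a'\le\mathbf 1\}.$$

**Lemma 3.1** *The matrices $P,Q,L$ are nonnegative, and $\operatorname{spr}(D)<1$ for every $D\in\mathcal D$. The matrix $Y$ is nonsingular.*

*Proof:* Let $\bar G=|G_J|(E-R_K|G_K|)^{-1}$. Then

$$|\hat G-G_J|\le\bar G-|G_J|,\qquad |N|\le\bar GR_J.$$

The rows $J$ of the identity $X=|G|+XR_C|G|$ give $X_J=(E+Z)\bar G$. Hence $Z=(E+Z)\bar GR_J\ge|YN|$, which proves $P,Q\ge0$. The same equality shows that $(E-\bar GR_J)^{-1}=E+Z\ge0$, so $\operatorname{spr}(\bar GR_J)<1$.

For any matrix $U$ with $|U-E|\le Z$,

$$|U\hat G-G_J|\le Z\bar G+\bar G-|G_J|=X_J-|G_J|.$$

Thus the columns $I$ of $U\hat G$ are bounded below by $F$. Taking $U=Y$ gives $L\ge F\ge0$.

Now let $D=PT_a+QT_{\mathbf 1-a}=Z+YN\Gamma$, where $\Gamma=2T_a-E$. The matrix $U=(E-N\Gamma)^{-1}$ also satisfies $|U-E|\le Z$. The sum $\xi$ of the columns $I$ of $U\hat G$ therefore satisfies

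$$\xi\ge F\mathbf 1>0,\qquad (E-D)\xi=Y(E-N\Gamma)\xi=L\mathbf 1>0.$$

Since $D\ge0$, this gives $\operatorname{spr}(D)<1$. Every member of $\mathcal D$ is bounded above by a matrix of this form. Finally, $Z=(P+Q)/2$ belongs to $\mathcal D$, so $Y$ is nonsingular. $\square$

Call a map $\Phi:\mathbb R^J\to\mathbb R^J$ *tame* if, for all $t,t'$, we have $\Phi(t')-\Phi(t)=D(t'-t)$ for some $D$ with $D\in\mathcal D$ or $D^T\in\mathcal D$. Every map

$$t\mapsto h+PT_at^+-QT_{a'}t^-,\qquad a,a'\in[0,1]^J, \tag{3.4}$$

is tame, because the secant slopes of $t_j^+$ and $-t_j^-$ are nonnegative and sum to one.

**Lemma 3.2** *A tame map $\Phi$ has a unique fixed point $t^*$. If $t\le\Phi(t)$, then $t\le t^*$, and if $t\ge\Phi(t)$, then $t\ge t^*$. In a continuous family of tame maps, the fixed point varies continuously.*

*Proof:* The matrices $(E-D)^{-1}$ are nonnegative and uniformly bounded. Thus $t\mapsto t-\Phi(t)$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so the map is bijective. The other statements follow from $t^*-t=(E-D)^{-1}(\Phi(t)-t)$. $\square$

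We work with vectors $\zeta=(\kappa,w,p,q)\in\mathbb R\times\mathbb R^m\times\mathbb R^J\times\mathbb R^J$ and the following linear functions of $\zeta$:

$$\begin{gathered}
u=\kappa u^c+Gw,\qquad \phi_J=p+q,\quad \phi_K=u_K,\quad \phi_n=\kappa,\qquad b=R\phi,\\
f=Y(u_J-p+q),\qquad t=p-q+f,\qquad g=(v^c)^Tw+b_n.
\end{gathered} \tag{3.5}$$

For every $\zeta$ with $w_i=b_i$ for $i\le m$, $i\notin I$, and for **every** $\eta\in\mathcal H$, we have

$$t=\kappa h+Pp-Qq+\sum_{i\in I}(w_i-\eta_ib_i)L_i, \tag{3.6}$$

where $h=Y\big(u^c_J+\hat GT_\eta(\beta+R_Ku^c_K)\big)$. To verify this, put $\omega_i=w_i-\eta_ib_i$ for $i\le m$. Then

$$(E-T_\eta R_KG_K)w=\omega+T_\eta R_J(p+q)+\kappa T_\eta(\beta+R_Ku^c_K),$$

and substitution in $t=Z(p-q)+Yu_J$ gives (3.6).

For $\eta\in\mathcal H$ and $\theta\in[0,1]^J$, consider the system

$$\kappa=1,\qquad w_i=\eta_ib_i\quad(i\le m),\qquad p=T_\theta t^+,\qquad q=T_\theta t^-. \tag{3.7}$$

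Here $w$ is determined by $p$ and $q$, and (3.6) reduces the system to a fixed point equation of the form (3.4). It therefore has a unique solution $\zeta(\eta,\theta)$, which is continuous in the parameters.

If $\theta=\mathbf 1$, then $f=0$ and $t=u_J$. It follows that $|u-u^c|\le|G|(R_C|u|+\beta)$. Hence $|u|\le\bar u$ and $u_K\ge2u_K^c-\bar u_K>0$. With $x=(u,1)$ we obtain $b=R|x|$. Extend $\eta$ by $\eta_n=1$. The first $m$ components of $A^cx$ form $w$, and $(y^c)^TA^cx=\sigma^c$. Therefore

$$A=A^c-T_\eta RT_{\operatorname{sgn}x}\quad\text{satisfies}\quad x(A)=x,\quad \sigma(A)=\sigma^c-g. \tag{3.8}$$

Let $\underline t$ and $\overline t$ be the values of $t$ for $\theta=\mathbf 1$ with $\eta_I=-\mathbf 1$ and $\eta_I=\mathbf 1$, respectively. Both can be computed in polynomial time. Indeed, replace $h$ by $h+\tau\mathbf 1$. The fixed point is negative for sufficiently negative $\tau$, and it increases with $\tau$. Following it up to $\tau=0$ requires at most $|J|+1$ linear systems.

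Partition $J$ into

$$J_-=\{j:\overline t_j\le0\},\qquad J_0=\{j:\underline t_j<0<\overline t_j\},\qquad J_+=J\setminus(J_-\cup J_0).$$

A *relaxed point* is a point $\zeta(\eta,\theta)$ with $\theta_j=1$ for $j\notin J_0$. Let $\Omega$ be the convex hull of the relaxed points.

**Lemma 3.3** *Every relaxed point satisfies $\underline t\le t\le\overline t$, $b\ge0$, and*

$$\begin{gathered}
\kappa=1,\qquad p,q\ge0,\qquad |w_i|\le b_i\ \ (i\in I),\qquad w_i=b_i\ \ (i\le m,\ i\notin I),\\
p_j=f_j=0\ \ (j\in J_-),\qquad q_j=f_j=0\ \ (j\in J_+).
\end{gathered} \tag{3.9}$$

*Proof:* First suppose that $u_K\ge0$. Then $b\ge0$ and $|w_i|\le b_i$. Formula (3.6) with $\eta=\mathbf 1$ gives

$$t\le h+Pt^+-\sum_{j\notin J_0}t_j^-Q_j.$$

The right side is a tame map with fixed point $\overline t$, so $t\le\overline t$. Formula (3.6) with $\eta_I=-\mathbf 1$ gives

$$t\ge h+\sum_{j\notin J_0}t_j^+P_j-Qt^-,$$

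and hence $t\ge\underline t$. In particular, $p+q\le|t|\le\bar u_J$. Therefore

$$|u_K-u_K^c|\le|G_K|(R_Ku_K+R_J\bar u_J+\beta).$$

Compare this with $\bar u_K=u_K^c+|G_K|(R_K\bar u_K+R_J\bar u_J+\beta)$. Since $\operatorname{spr}(|G_K|R_K)<1$, we obtain first $u_K\le\bar u_K$ and then $u_K\ge2u^c_K-\bar u_K>0$.

Thus the parameters with $u_K\ge0$ form an open and closed subset of the box of admissible parameters. This subset contains the points with $\theta=\mathbf 1$, so it is the whole box. The remaining relations follow from (3.7) and the bounds on $t$. $\square$

### 3.3 Separation and decomposition

A *state* consists of a relaxed point $\zeta^\circ=\zeta(\eta,\theta)$, its parameters, and a set $S$ with $J_-\subseteq S\subseteq J_-\cup J_0$, such that $t^\circ_j\le0$ on $S$ and $t^\circ_j\ge0$ on $J\setminus S$.

Evaluate $P,Q,L$ at the $\eta$ of the state. Let $D\in\mathcal D$ have columns $\theta_jQ_j$ for $j\in S$ and $\theta_jP_j$ otherwise. Define the linear maps

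$$\begin{aligned}
\ell(\zeta)&=\sum_{j\in S}(1-\theta_j)q_jQ_j+\sum_{j\in J\setminus S}\big[q_jQ_j+\theta_j(f_j-q_j)P_j\big]+\sum_{i\in I}\tfrac{1+\eta_i}2(b_i-w_i)L_i,\\
\Delta(\zeta)&=(E-D)^{-1}\ell(\zeta).
\end{aligned}$$

**Lemma 3.4** *For every state and every $j\in S$, the inequalities*

$$q_j\le\Delta_j(\zeta)-\kappa t_j^\circ, \tag{3.10a}$$

$$q_j-f_j\le\Delta_j(\zeta)-\kappa t_j^\circ \tag{3.10b}$$

*hold on $\Omega$. Moreover, $\Delta(\zeta)=t^\circ-t$ at every relaxed point satisfying*

$$\begin{gathered}
p_j=\theta_jf_j=0\ \ (j\in S),\qquad (1-\theta_j)p_j=0\ \ (j\in J\setminus S),\\
(1-\eta_i)(b_i+w_i)=0\ \ (i\in I).
\end{gathered} \tag{3.11}$$

*Proof:* Let $\zeta$ be a relaxed point. Apply (3.6), with the $\eta$ of the state, to both $\zeta^\circ$ and $\zeta$. Subtraction gives

$$\begin{aligned}
t^\circ-t={}&\sum_{j\in S}\big[\theta_j(t_j^\circ+q_j)+(1-\theta_j)q_j\big]Q_j+\sum_{j\in J\setminus S}\big[q_jQ_j+\theta_j(t_j^\circ-p_j)P_j\big]\\
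&+\sum_{i\in I}\tfrac{1+\eta_i}2(b_i-w_i)L_i-\nu,
\end{aligned} \tag{3.12}$$

where

$$\nu=\sum_{j\in S}p_jP_j+\sum_{j\in J\setminus S}(1-\theta_j)p_jP_j+\sum_{i\in I}\tfrac{1-\eta_i}2(b_i+w_i)L_i\ge0.$$

Put $\delta=(t^\circ-t)^+$. For $j\in S$ we have $t_j^\circ+q_j\le t_j^\circ+t_j^-\le\delta_j$. For $j\in J\setminus S$ we have

$$t_j^\circ-p_j=(t_j^\circ-t_j)+f_j-q_j\le\delta_j+f_j-q_j.$$

The last expression is nonnegative: it equals $t_j^\circ$ if $t_j<0$, and otherwise $q_j=0$ and $f_j\ge0$.

Inserting these bounds in (3.12) shows that $t^\circ-t\le D\delta+\ell(\zeta)$. The right side is a nonnegative combination of columns of $P,Q,L$. Hence $\delta\le D\delta+\ell(\zeta)$, and so $\delta\le\Delta(\zeta)$.

For $j\in S$, both $q_j$ and $q_j-f_j$ are at most $t_j^-\le\delta_j-t_j^\circ$. This proves (3.10) for relaxed points, and therefore on $\Omega$.

Under (3.11) we have $\nu=0$, and $\theta_jq_j=-\theta_jt_j$ on $S$. Then (3.12) reads $t^\circ-t=D(t^\circ-t)+\ell(\zeta)$. $\square$

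The following procedure subtracts relaxed points from a given $\zeta$, in increasing order of $t$. The remainder is denoted by $\hat\zeta$, and hats mark its linear functions (3.5). In a given state, the following quantities are called *open budgets*. Each budget except the first has an associated parameter and a target value.

| Budget | Open when | Target |
|---|---|---|
| $\hat\kappa$ | always | none |
| $\hat b_i-\hat w_i$ | $i\in I$, $\eta_i<1$ | $\eta_i=1$ |
| $\hat q_j$ | $j\in S\cap J_0$, $\theta_j>0$ | $\theta_j=0$ |
| $\hat f_j$ | $j\in J\setminus S$, $\theta_j<1$ | $\theta_j=1$ |

**Procedure 3.1** (separation or decomposition).

0. If $\zeta$ violates a relation in (3.9), return that relation. Otherwise set $\eta_I=-\mathbf 1$, $\theta=\mathbf 1$, $S=J_-\cup J_0$ and $\hat\zeta=\zeta$.
1. Examine every $j\in S\cap J_0$ with $\hat\kappa t_j^\circ=0$. If $\hat q_j>0$, return (3.10a). Otherwise, if $\hat f_j<0$, return (3.10b).
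2. If $\hat\kappa=0$, return the recorded points and weights.
3. If $t_j^\circ=0$ for some $j\in S\cap J_0$, remove $j$ from $S$, set $\theta_j=0$, and go to Step 1.
4. If an open budget is zero, move its parameter continuously towards its target. Stop on arrival, or as soon as some $t_j^\circ$ with $j\in S\cap J_0$ becomes zero, and go to Step 1. An unfinished move is resumed before another is started.
5. Take the largest $\alpha$ such that subtracting $\alpha\zeta^\circ$ from $\hat\zeta$ leaves all open budgets nonnegative. Subtract it, record $(\alpha,\zeta^\circ)$, and go to Step 1.

**Lemma 3.5** *Procedure 3.1 stops after $O(n)$ steps. It returns either a linear relation valid on $\Omega$ and violated by $\zeta$, or a convex combination*

$$\zeta=\sum_l\alpha_l\zeta^l,\qquad \alpha_l>0,\qquad t^1\le t^2\le\cdots, \tag{3.13}$$

*of relaxed points whose parameters are all at endpoints. For rational input it runs in polynomial time.*

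*Proof:* *Monotonicity.* Step 3 does not change $\zeta^\circ$. Step 4 does one of three things: it increases $\eta_i$, where $b_i^\circ\ge0$; it decreases $\theta_j$, where $t_j^\circ\le0$; or it increases $\theta_j$, where $t_j^\circ\ge0$. In each case (3.6) shows that the old point satisfies $t^\circ\le\Phi(t^\circ)$, where $\Phi$ is the map (3.4) for the new parameters. By Lemma 3.2, $t^\circ$ never decreases. The stopping rule and Lemma 3.3 then preserve the sign conditions of a state.

*Invariants.* Open budgets remain nonnegative, and

$$\begin{aligned}
\hat b_i-\hat w_i&=0&&\text{if }i\in I,\ \eta_i>-1,\\
\hat q_j&=0&&\text{unless }j\in S,\ \theta_j=1,\\
\hat f_j&=0&&\text{if }j\in J\setminus S,\ \theta_j>0.
\end{aligned} \tag{3.14}$$

These statements hold initially by (3.9). Step 3 preserves them because the tests in Step 1 have been passed. Step 4 preserves them because it moves only a parameter whose budget is zero. In Step 5 all open budgets are positive. Hence $\alpha>0$, every parameter is at an endpoint, and $\zeta^\circ$ itself satisfies the equations (3.14).

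In particular, $\ell(\hat\zeta)=0$ throughout.

*Returned inequalities.* Each $\eta_i$ only increases. Each $\theta_j$ only decreases while $j\in S$, and only increases after $j$ has left $S$. Since recorded points have endpoint parameters, they satisfy (3.11) for every later state. Thus, at every recorded point and for every $j$ in the current set $S$,

$$\Delta_j-t_j^\circ=-t_j=q_j-f_j.$$

So (3.10b) is an equality at all recorded points. If $\hat q_j>0$, then $\theta_j=1$, so $f_j=0$ at these points and (3.10a) is an equality as well.

In Step 1 the right side of (3.10) vanishes at $\hat\zeta$, while the left side of the returned inequality is positive there. By linearity, $\zeta$ violates that inequality.

*Returned decomposition.* We show that $\hat\zeta=0$ in Step 2.

For $i\in I$, either $\hat w_i=\hat b_i$, or $\hat b_i-\hat w_i>0$. In the second case all recorded points have $\eta_i=-1$, so $\hat b_i+\hat w_i$ keeps its nonnegative initial value. Hence $\hat w_i=\eta_i'\hat b_i$ for all $i\le m$, with some $\eta'\in\mathcal H$.

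For $j\in J_0\cup J_+$, Step 1 and the invariants give $\hat q_j=0$ and $\hat f_j\ge0$. If $\hat f_j>0$, no recorded point has $p_j>0$, so $\hat p_j\ge0$. Whether or not $\hat f_j$ vanishes, it follows that $\hat p_j=a_j\hat t_j$ for some $a_j\in[0,1]$. For $j\in J_-$ we have $\hat p_j=0$ and $\hat q_j=-\hat t_j$.

Formula (3.6) at $\eta'$ now gives $\hat t=D'\hat t$ with $D'\in\mathcal D$. Hence $\hat t=\hat p=\hat q=0$. Finally, $\hat w=T_{\eta'}R_KG_K\hat w$ gives $\hat w=0$. The weights sum to one because $\kappa=1$.

*Complexity.* There are at most $|I|+2|J|$ moves, and at most $|J|$ removals and interruptions. Each execution of Step 5 exhausts a new budget. This gives $O(n)$ steps.

For fixed $S$, system (3.7) becomes a linear system, which is nonsingular by Lemma 3.1. A moving parameter occurs affinely in one equation, and all other parameters are at endpoints. Thus $t^\circ$ is linear-fractional in the moving parameter, and each stopping value is a rational number of polynomial length, computable in polynomial time.

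A budget exhausted in Step 5 is positive at the point just recorded and zero at all later recorded points. The weights therefore solve a nonsingular triangular system with entries of polynomial length. This bounds the lengths of all weights and remainders. $\square$

### 3.4 Main results

Define

$$\sigma_\Omega=\sigma^c-\max\{g(\zeta):\ \zeta\in\Omega,\ f(\zeta)=0\}. \tag{3.15}$$

A feasible point of (3.15) may be a mixture of relaxed points whose nonzero defects cancel. The next theorem shows that the optimal value is nevertheless attained by a matrix in $\mathbf A$.

**Theorem 3.1** *Let Assumption 3.2 hold with $J\neq\emptyset$ and the normalization (3.2). Then:*

(i) *$\sigma_\Omega$ can be computed in polynomial time;*

(ii) *$\sigma_\Omega\le\sigma(A)$ for every $A\in\mathbf A$ such that $v_i(A)\ge0$ for all $i\notin I$;*

(iii) *$\sigma_\Omega=\sigma(A)$ for some $A\in\mathbf A$.*

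*Proof:* (i) By Lemma 3.5, $\Omega$ is the convex hull of finitely many points of polynomial bit length. It can therefore be described by inequalities, each of polynomial length [2, Lemma 6.2.4]. The same holds for $\Omega\cap\{f=0\}$. For such a polytope, polynomial-time separation implies polynomial-time exact linear optimization [2, Theorem 6.4.9]. Procedure 3.1 supplies the separation.

(ii) The vector $\eta=\operatorname{sgn}v(A)$ belongs to $\mathcal H$. Let $A'$ and $x'$ correspond to $\zeta(\eta,\mathbf 1)$ as in (3.8), and let $y=y(A)$. By (2.3),

$$\sigma(A')-\sigma(A)=-|y|^TR|x'|-y^T(A-A^c)x'\le0.$$

Since $\zeta(\eta,\mathbf 1)$ is feasible in (3.15), we have $\sigma_\Omega\le\sigma(A')\le\sigma(A)$.

(iii) Let $\zeta^*$ solve (3.15). By linear programming duality, there is $\lambda\in\mathbb R^J$ such that $\zeta^*$ maximizes $\Lambda=g+\lambda^Tf$ on $\Omega$. Decompose $\zeta^*$ as in (3.13). Every $\zeta^l$ then maximizes $\Lambda$ on $\Omega$, with value $g(\zeta^*)$.

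*An adjoint system.* For $y=(v,1)$, let $\langle y\rangle_i=|y_i|$ if $i\in I$, and $\langle y\rangle_i=y_i$ otherwise. Given $\pi\in\mathbb R^J$, define $v$ and $\psi$ by

$$v=v^c+G_J^TY^T\pi+G_K^T\psi_K,\qquad \psi=R^T\langle y\rangle. \tag{3.16}$$

There is a unique solution, by contraction, because $\operatorname{spr}(R_K|G_K|)<1$. Put

$$\pi^P=Z^T\pi+\psi_J,\qquad \pi^Q=Z^T\pi-\psi_J,\qquad \gamma=\pi^TYu_J^c+\psi_K^Tu_K^c+\psi_n.$$

Using $t=Z(p-q)+Yu_J$, $\psi^T\phi=\langle y\rangle^Tb$ and (3.16), we obtain at every relaxed point

$$g+\pi^Tt=\gamma+\sum_{i\in I}(v_iw_i-|v_i|b_i)+(\pi^P)^Tp-(\pi^Q)^Tq.$$

Since $t=p-q+f$, this gives

$$\Lambda=\gamma+\sum_{i\in I}(v_iw_i-|v_i|b_i)+\sum_{j\in J}\big[(\pi_j^P-\pi_j)p_j+(\pi_j-\pi_j^Q)q_j+(\lambda_j-\pi_j)f_j\big]. \tag{3.17}$$

For two vectors $\pi,\tilde\pi$, choose $\eta\in\mathcal H$ with $|\tilde v_i|-|v_i|=\eta_i(\tilde v_i-v_i)$ for $i\in I$. Subtracting the equations (3.16) gives $\tilde v-v=\hat G^TY^T(\tilde\pi-\pi)$. Hence

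$$\tilde\pi^P-\pi^P=P^T(\tilde\pi-\pi),\qquad \tilde\pi^Q-\pi^Q=Q^T(\tilde\pi-\pi). \tag{3.18}$$

*Ordered adjoint solutions.* For each $l$, define a map $\Psi^l$ by $\Psi^l_j(\pi)=\pi_j^P$ on $J_+$, by $\Psi_j^l(\pi)=\pi_j^Q$ on $J_-$, and on $J_0$ by

$$\Psi_j^l(\pi)=\begin{cases}\min(\pi_j^Q,\lambda_j),&t_j^l<0,\\ \operatorname{median}(\pi_j^Q,\lambda_j,\pi_j^P),&t_j^l=0,\\ \max(\pi_j^P,\lambda_j),&t_j^l>0.\end{cases}$$

An increment of any of these functions is a combination of the increments of $\pi_j^P$ and $\pi_j^Q$, with nonnegative coefficients of sum at most one. By (3.18), $\Psi^l$ is tame. Let $\pi(l)$ be its fixed point.

The three displayed expressions are in nondecreasing order, so $\Psi^1\le\Psi^2\le\cdots$. Lemma 3.2 and (3.18) now show that

$$\pi(l),\quad \pi^P(l),\quad \pi^Q(l)\quad\text{are nondecreasing in }l. \tag{3.19}$$

*Complementarity.* Fix $l$ and take $\pi=\pi(l)$. At $\zeta^l$, every term of the first sum in (3.17) is nonpositive, and so is every product in the second sum. Hence $\Lambda(\zeta^l)\le\gamma$.

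To obtain the reverse inequality, choose $\eta_I=\operatorname{sgn}v_I$. Set $a_j=0$ if $j\in J_0$ and $\lambda_j>\pi_j^P$. Set $a_j'=0$ if $j\in J_0$ and $\lambda_j<\pi_j^Q$. Set all other components of $a$ and $a'$ to one. The fixed point of (3.4) gives a relaxed point with $p=T_at^+$ and $q=T_{a'}t^-$.

At this point the first sum in (3.17) vanishes, as do the terms with $j\notin J_0$. Each remaining term equals

$$\big(\max(\pi_j^P,\lambda_j)-\pi_j\big)t_j^++\big(\pi_j-\min(\pi_j^Q,\lambda_j)\big)t_j^-\ge0.$$

Since $\zeta^l$ maximizes $\Lambda$, it follows that

$$g(\zeta^*)=\Lambda(\zeta^l)=\gamma, \tag{3.20}$$

and every product in the second sum of (3.17) vanishes at $\zeta^l$. Thus, for every $l$,

$$\begin{aligned}
p_j^l>0&\ \Rightarrow\ \pi_j(l)=\pi_j^P(l),&\qquad f_j^l>0&\ \Rightarrow\ \pi_j(l)=\lambda_j\ge\pi_j^P(l),\\
q_j^l>0&\ \Rightarrow\ \pi_j(l)=\pi_j^Q(l),& f_j^l<0&\ \Rightarrow\ \pi_j(l)=\lambda_j\le\pi_j^Q(l).
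\end{aligned} \tag{3.21}$$

*Cancellation of defects.* We claim that $\pi_j(l)$ always lies between $\pi_j^P(l)$ and $\pi_j^Q(l)$. If $f_j^l=0$, this follows from (3.21) or from the definition of $\Psi^l$.

Suppose that $f_j^l>0$. Since $\sum_l\alpha_lf^l=0$, there is $l'$ with $f_j^{l'}<0$. Then $t_j^{l'}<0<t_j^l$, so $l'<l$. By (3.19) and (3.21),

$$\pi_j^P(l)\le\pi_j(l)=\lambda_j\le\pi_j^Q(l')\le\pi_j^Q(l).$$

If $f_j^l<0$, there is $l'>l$ with $f_j^{l'}>0$, and

$$\pi_j^P(l)\le\pi_j^P(l')\le\lambda_j=\pi_j(l)\le\pi_j^Q(l).$$

This proves the claim. Equivalently, $|Y^T\pi|\le|\psi_J|$ for $\pi=\pi(l)$.

*Construction of the matrix.* Fix any $l$, and define $\chi\in\mathbb R^n$ by $\chi_J=Y^T\pi$, $\chi_K=\psi_K$ and $\chi_n=\psi_n$. Then $|\chi|\le|\psi|\le R^T|y|$. Hence there is a matrix $B$ with $|B|\le R$ and $y^TB=\chi^T$.

Let $\chi_0$ consist of the first $m$ components of $\chi$. By (3.16), $v=v^c+G^T\chi_0$. Therefore

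$$y^TA^c=\big(\chi_0^T,\ \sigma^c-\chi_0^Tu^c\big),\qquad y^T(A^c-B)=(\sigma^c-\gamma)e_n^T.$$

By (2.2) and (3.20), $\sigma(A^c-B)=\sigma^c-\gamma=\sigma_\Omega$. $\square$

We now return to the original radius matrix $R$.

**Theorem 3.2** *Let $A^c$, $R\ge0$ and $\bar r>0$ be rational, with $A^c$ nonsingular. Suppose that $\mathbf A(\bar r)$ satisfies Assumption 3.2, and put $k=|I'|$. Then a deterministic algorithm either establishes $r^*>\bar r$ or determines $r^*$, in time $2^k$ times a polynomial in the input length. The polynomial does not depend on $I$, $J$ or $k$. Under Assumption 3.1 the same conclusion holds with $k=0$.*

*Proof:* By Lemma 2.1, it suffices to find a minimizer of $\sigma$ for each rational $r\in(0,\bar r]$. We again write $R$ for $rR$, and put $\varphi(x)=(A^cx-R|x|)_n$.

By the Oettli–Prager theorem [9], the vectors $x(A)$ with $A\in\mathbf A$ are exactly those satisfying

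$$x_n=1,\qquad |(A^cx)_i|\le(R|x|)_i\quad(i\le m). \tag{3.22}$$

The last row of $A$ does not affect $x(A)$. Hence $\min\sigma$ is the minimum of $\varphi$ on (3.22). A minimizer $x$ gives the optimal matrix $A^c-T_\eta RT_{\operatorname{sgn}x}$, where $\eta_n=1$ and $\eta_i\in[-1,1]$ solves $(A^cx)_i=\eta_i(R|x|)_i$ for $i\le m$.

Under Assumption 3.1, after transposition if necessary, the set (3.22) lies in a known orthant. One linear program then gives $x$. This also covers Assumption 3.2 with $J=\emptyset$.

Now let Assumption 3.2 hold with $J\ne\emptyset$. Choose the signs of the rows $i\le m$ outside $I\cup I'$ so that $v_i^c>0$. By (b) and connectedness, $v_i(A)>0$ on all of $\mathbf A$ for these indices. Compute $\sigma_\Omega$ for each of the $2^k$ choices of signs of the rows in $I'$. These sign changes do not affect Assumption 3.2 or (3.2).

By Theorem 3.1(iii), none of the resulting values is below $\min\sigma$. For at least one choice, an optimal matrix has $v_i\ge0$ for all $i\notin I$. By Theorem 3.1(ii), the smallest value is therefore exactly $\min\sigma$.

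It remains to recover a minimizer. The functions $\sigma$ and $v_i$ are linear-fractional in each entry and have no poles on $\mathbf A$, so they attain their extrema at vertices. Let $\mathcal X$ be the finite set of vectors $x(A)$ at vertices, and let $x^*$ minimize $(\varphi(x),x_1,\dots,x_m)$ lexicographically on $\mathcal X$.

At vertices, $\varphi(x)$ and the entries of $x$, $v$ and $C^{-1}$ have a common polynomial bound on their bit length. We can therefore choose $\varepsilon>0$ of polynomial length so small that, for $s=0,\dots,m$:

- $x^*$ minimizes $\varphi(x)+\sum_{j\le s}\varepsilon^jx_j$ on $\mathcal X$;
- condition (b) remains valid after adding $\varepsilon^j$ to $a^c_{nj}$ for $j\le s$.

These additions leave $\mathbf C$, $\mathcal X$, (a) and (c) unchanged. The preceding argument thus computes the minimum $\sigma_s$ of each perturbed problem, and $x_s^*=(\sigma_s-\sigma_{s-1})/\varepsilon^s$ for $s=1,\dots,m$. $\square$

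**Remark 3.1.** Transposition preserves $r^*$, so Assumption 3.2 may also be applied to $\mathbf A(\bar r)^T$. The exceptional indices then belong to the right eigenvector.

## 4 Algorithm

We collect the steps for the second-order condition.

**Algorithm 4.1.**

0. Choose a rational $\bar r$, for example by rounding up the bound of [5, Procedure 3.1]. Choose the row and column to be deleted.
1. Check strong regularity of $\mathbf C$ at $\bar r$. Compute the enclosures (3.1) and an enclosure of $v$. Let $J$ and $I\cup I'$ index the components of $u$ and $v$ whose enclosures contain zero.
2. Choose $I$, $I'$ and the signs so that (c) holds. If this fails, or if $\mathbf C$ is not strongly regular, report that the hypothesis has not been verified.
3. For any required $r$, compute $\min\sigma$ from the $2^{|I'|}$ problems (3.15), using Procedure 3.1 for separation.
4. If the minimum at $\bar r$ is positive, report $r^*>\bar r$. Otherwise bisect as in Lemma 2.1.
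5. At the final upper endpoint, recover a minimizer as in Theorem 3.2 and round it to a vertex. Return the corresponding $B^*$ and the eigenvalue problem (2.4).

Whether Step 2 succeeds with $I'=\emptyset$ can be decided in polynomial time. First check that $2|G_{ji}|\ge X_{ji}$ on $J\times I$, with a strict inequality in each row. Then solve the equations $z_j^xz_i^y=\operatorname{sgn}G_{ji}$ for the nonzero entries by a search of the corresponding bipartite graph.

**Remark 4.1.** With the same sets of undetermined components, the enumeration in [5, Procedure 4.1] has $2^{|J|+|I|+|I'|}$ cases. Enumerating the orthants of only one eigenvector gives $2^{\min(|J|,\,|I|+|I'|)}$ cases. Algorithm 4.1 has $2^{|I'|}$.

## 5 Examples

We specify $A^c$ through $G,u^c,v^c$ and $\sigma^c$, which determine it by (2.1). All values below are exact.

**Example 1.** Let $m=2l$, with blocks of order $l$, and take

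$$G=\begin{pmatrix}E&E\\-E&E\end{pmatrix},\qquad u^c=\begin{pmatrix}-\mathbf 1\\4\cdot\mathbf 1\end{pmatrix},\qquad v^c=\begin{pmatrix}\mathbf 1\\4\cdot\mathbf 1\end{pmatrix},\qquad \sigma^c=4l.$$

No sign changes of rows and columns make $G$ nonnegative. Give radius one to the first $l$ entries of $c$ and of $d$, and radius zero to all other entries. If $\xi$ and $\omega$ are the perturbations of these entries of $c$ and $d$, then

$$\sigma=4l-\sum_{i=1}^l(\xi_i-\omega_i+\xi_i\omega_i).$$

For $|\xi_i|,|\omega_i|\le r$, each summand has maximum $\max(r^2,2r-r^2)$. Thus $r^*=2$, attained by the $2^l$ choices $(\xi_i,\omega_i)=\pm(2,2)$.

The corresponding null vectors have $u_i\in\{1,-3\}$ and $v_i\in\{3,-1\}$ for $i\le l$. Both the right and the left null vectors therefore have $2^l$ sign patterns, even up to an overall sign. No enclosure and no normalization can satisfy the constant sign condition of [5]. Partial sign information cannot fix an uncertain entry either, because each takes both endpoints among the optimal matrices.

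Assumption 3.2 holds at $\bar r=3$ with $I=J=\{1,\dots,l\}$ and $I'=\emptyset$. Indeed, the other components of $u$ and $v$ are enclosed in $[1,7]$, and $F=E$.

Now also give radius $1/60$ to every diagonal entry of $C$. At $\bar r=3$ we obtain

$$M=E+\tfrac1{18}|G|,\qquad X=\tfrac{10}9|G|,\qquad F=\tfrac89E,\qquad \bar u_j=7+\tfrac{11}{18}<8\quad(j>l).$$

The same bound holds for $v$, so the assumption remains valid.

The separable form was chosen only to make $r^*$ explicit. We may take any nonsingular $G$ with a positive leading block, provided the last $l$ components of $u^c$ and $v^c$ are large enough. With $R_C=0$, all inequalities in Assumption 3.2 are then strict. They persist under small changes of $A^c$ and $R$, including changes that make every entry uncertain.

**Example 2.** Constant signs in the block do not suffice. We use a partition reduction of the kind found in [8].

Let $a\in\mathbb Z^m$ be positive, with $m\ge2$, and put

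$$\tau=a^Ta+1,\qquad G=\tau E-aa^T,\qquad u^c=v^c=0,\qquad \sigma^c=m\tau.$$

Give radius one to all entries of $c$ and $d$, and radius zero to the rest. Then $\mathbf C$ is strongly regular, and every entry of the inverse enclosure is a nonzero point.

Since $G$ is positive definite, the Cauchy–Schwarz inequality and convexity show that the maximum of $d^TGc$ over $|c|,|d|\le r\mathbf 1$ is $r^2\max_{z\in\{\pm1\}^m}z^TGz$. Hence

$$(r^*)^2=\frac{m\tau}{m\tau-\min_z(a^Tz)^2}.$$

The average of $(a^Tz)^2$ is $a^Ta<\tau$, so $r^*<2$. Moreover, $r^*=1$ exactly when $a^Tz=0$ for some sign vector $z$. This is the NP-complete partition problem [7].

Thus determining $r^*$ is NP-hard, even with $\bar r=2$ and $I'=\emptyset$, if (c) is replaced by the requirement that every entry of the block enclosure exclude zero.

## 6 Concluding remarks

Undetermined eigenvector signs need not be enumerated when the block of the inverse that couples them satisfies Assumption 3.2. With no exceptional indices, the regularity radius is determined exactly in polynomial time, even when the optimal null vectors occupy exponentially many orthants. Each exceptional index doubles the time bound.

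The result is a complexity bound based on the ellipsoid method, and we have not implemented it. A combinatorial algorithm for (3.15) would be useful in practice.

The proof uses the Bauer–Skeel bounds in conditions (a) and (c). We do not know whether they can be replaced by the exact ranges of $u$ and $C^{-1}$, or whether exceptional indices can be allowed in both eigenvectors at once.
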